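# A SELF-CONTAINED PROOF OF THE WILKS PHENOMENON FOR THE WILCOXON-TYPE GENERALIZED LIKELIHOOD RATIO, WITH A CORRECTED NORMALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feng, Wang, Zhang, and Zou (2016) stated that their Wilcoxon-type generalized likelihood ratio statistic is asymptotically normal under a simple null hypothesis. The printed statement is off by a factor of two: it holds for half the statistic. We prove the corrected theorem, for errors independent of the covariates, under the original regularity conditions (with standard conventions made explicit) and over the whole original bandwidth range. The statistic is compared directly with a least-squares quadratic form, and the remainder is controlled by replacing one error at a time. No Bahadur representation is imported.

*Key words and phrases:* Local Walsh-average regression, quadratic form, stability, varying-coefficient model, Wilks phenomenon.

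## 1. Introduction

Let $(Y_i,X_i,U_i)$, $i\le n$, be independent copies from the varying-coefficient model
$$Y=\alpha(U)+A(U)^TX+\varepsilon,\qquad X\in\mathbb R^p,$$
and let $H_{0a}$ state that $(\alpha,A)$ equals a known $(\alpha_0,A_0)$. Fan, Zhang, and Zhang (2001) showed that the least-squares generalized likelihood ratio for $H_{0a}$ has a null limit free of nuisance parameters. Feng, Wang, Zhang, and Zou (2016), abbreviated FWZZ, proposed a robust version based on Walsh averages. Their main result, Theorem 1, gives its null limit.

The only argument for it that we know is in their supplement. It takes a uniform Bahadur representation from Shang, Zou, and Wang (2012), expands the statistic into a series of sums, and refers these to Lemmas 7.2 and 7.4 of Fan, Zhang, and Zhang (2001). It loses a factor of two (Remark 1). It also multiplies terms of order $h^{-1}$ by $1+o_p(1)$, where $h$ is the bandwidth, although the standard deviation is only of order $h^{-1/2}$.

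Our proof rests on two facts. First, the linearized Walsh-average fit is exactly a least-squares fit to bounded pseudo-errors. Second, replacing one error changes the difference of the two fits very little. For $h>n^{-5/11}$ these facts give the whole proof, which is Appendix A. For the smaller admissible bandwidths, three expectations need sharper bounds, given in the more delicate Appendix B. The simplification is in structure and prerequisites rather than page count, since steps that FWZZ delegate or omit are proved here. We cite only the inequalities of Bernstein and Rosenthal and the central limit theorem for quadratic forms.

Several devices are borrowed. Linearizing a monotone rank score goes back to Jurečková (1971), and our expansion of $|e|-|e-y|$ is that of Knight (1998), a form of which FWZZ also use. Variance bounds from stability follow Rogers and Wagner (1978) and Efron and Stein (1981). The behaviour of $L_1$ fits under ties and sign-preserving perturbations is from Koenker and Bassett (1978). We combine it with the switching method (McKay and Wormald (1990)). The symbol $\prec$ is adapted from Erdős, Knowles, and Yau (2013). For refined approximations to related estimators, see Wendler (2011) and Portnoy (2012).

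## 2. Methodology

### 2.1. The statistic and its null limit

Put $W_k=(1,X_k^T)^T$. For the fit at the centre $U_i$, let
$$t_k=(U_k-U_i)/h,\qquad x_k=(W_k^T,t_kW_k^T)^T.$$
The dependence of local quantities on $i$ is usually suppressed. The local Walsh-average estimator $\tilde\vartheta$ is any measurable minimizer of
$$\sum_{k\le l}K(t_k)K(t_l)\,|Y_k+Y_l-(x_k+x_l)^T\vartheta|,$$
and the residual is $\hat\varepsilon_i=Y_i-x_i^T\tilde\vartheta$. Let $G$ and $g$ be the distribution function and density of $\varepsilon$, and set
$$\delta=\int g(t)g(-t)\,dt,\qquad \varphi=E\{1/2-G(-\varepsilon)\}^2,\qquad \tau=\varphi^{1/2}/\delta.$$
Under $H_{0a}$, the statistic (2.4) of FWZZ is
$$\lambda_{na}=\frac{\varphi^{-1/2}\tau^{-1}}{n+1}\sum_{i\le j}\big(|\varepsilon_i+\varepsilon_j|-|\hat\varepsilon_i+\hat\varepsilon_j|\big).$$
Their conditions are as follows.

- **(A1)** The density $f$ of $U$ is Lipschitz and bounded away from zero on its bounded support $\Omega$.
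- **(A2)** $\alpha$ and $A$ are of class $C^2$.
- **(A3)** $K$ is even; $K(t)$, $t^3K(t)$ and $t^3K'(t)$ are bounded; and $\int t^4K<\infty$.
- **(A4)** $\int g'^2/g<\infty$.
- **(A4′)** $\Pr(\varepsilon_1+\varepsilon_2\ge0)=1/2$.
- **(A5)** $X$ is bounded, $E(X\mid U)=0$, and $\Sigma(u)=E(WW^T\mid U=u)$ is Lipschitz with a Lipschitz inverse.
- **(A6)** $h\to0$, $nh^{3/2}\to\infty$ and $nh^{9/2}\to0$.

We read these with the usual conventions, which FWZZ leave implicit: $\varepsilon$ is independent of $(X,U)$, $K$ is a probability density, $\Omega$ is a finite union of compact intervals, and $\delta>0$, so that $\tau$ is defined.

**Theorem 1.** *Assume (A1)–(A6) and (A4′). Under $H_{0a}$,*
$$\sigma_{na}^{-1}\big(\tfrac12\lambda_{na}-\mu_{na}\big)\xrightarrow{d}N(0,1),$$
*where*
$$\mu_{na}=\frac{(p+1)|\Omega|}{h}\Big\{K(0)-\frac12\int K^2\Big\},\qquad \sigma_{na}^2=\frac{2(p+1)|\Omega|}{h}\int\Big(K-\frac12K*K\Big)^2.$$

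**Remark 1.** FWZZ state this with $\lambda_{na}$ in place of $\lambda_{na}/2$. That version is false, because Theorem 1 gives $\sigma_{na}^{-1}(\lambda_{na}-2\mu_{na})\xrightarrow{d}N(0,4)$. Their likelihood (2.1) uses the averages $(\varepsilon_i+\varepsilon_j)/2$, and the divisor is missing from their (2.4). So $\lambda_{na}/2$ is the statistic their likelihood defines.

### 2.2. Reduction to least squares

Take $\operatorname{sgn}0=-1$ and $z_k=\{1/2-G(-\varepsilon_k)\}/\delta$. These pseudo-errors are bounded, with mean $0$ and variance $\tau^2$. For $l\ne k$, $E\{\operatorname{sgn}(\varepsilon_k+\varepsilon_l)\mid\varepsilon_k\}=2\delta z_k$. With $N=nh$, define
$$w_k=\frac{K(t_k)}N\,1(|t_k|\le N^{2/3}),\qquad M=\sum_kw_kx_kx_k^T,\qquad L=M^{-1}\sum_kw_kx_kz_k.$$
Let $S$ be the local linear smoother, $(Sz)_i=x_i^TL$, and put $Q=S+S^T-S^TS$.

A double subscript on $\varepsilon,z,x,\rho,b,e,d,\ell$ or $r$ denotes a sum, as in $x_{kl}=x_k+x_l$, while $w_{kl}=w_kw_l$. We also write $x_P,w_P,\dots$ for a pair $P=(k,l)$. The least-squares residuals are $w$-orthogonal to $x_k$, and hence to the constant $1$. Therefore
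$$HL=\delta\sum_{k,l}w_{kl}x_{kl}z_{kl},\qquad\text{where}\quad H=\delta\sum_{k,l}w_{kl}x_{kl}x_{kl}^T.\tag{2.1}$$
This is the first fact mentioned in Section 1. Theorem 1 follows from two propositions, both under its assumptions.

**Proposition 1.** $\tau^2\lambda_{na}=z^TQz+o_p(h^{-1/2})$.

**Proposition 2.** $\sigma_{na}^{-1}\{z^TQz/(2\tau^2)-\mu_{na}\}\xrightarrow{d}N(0,1)$.

## 3. Discussion

The two ends of (A6) have separate roles. The condition $nh^{9/2}\to0$ removes the squared bias $nh^4$, and $nh^{3/2}\to\infty$ removes a total error of order $n/N^2$. The latter leaves no room for a logarithm, which is why Appendix B needs care. The bound on $K'$ and the centring of $X$ are not used. We do not treat the results of FWZZ on power, composite hypotheses, the bootstrap, or estimated heteroscedasticity.

## Appendix A: Proof of Theorem 1

### A.1. Notation

Put $\kappa=N^{-1/2}+h$ and $\rho_k=|x_k|\ge1$. By (A6), for large $n$,
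$$n^{-2/3}\le h\le n^{-2/9},\qquad h^2\le N^{-1/2},\qquad n/N^2+nh^4=o(h^{-1/2}).$$
By (A4), $g$ is bounded and $g'\in L^1\cap L^2$. So $g_2=g*g$ and $\psi(y)=E\{z_1\operatorname{sgn}(\varepsilon_{12}-y)\}$ have two bounded derivatives. Also $g_2(0)=\delta$ and $\psi(0)=2\delta\tau^2$.

With probability tending to one, every interval of length $h$ contains at most $CN$ of the $U_k$, and at every centre
$$w_k\rho_k^3\le \frac CN,\qquad \sum_kw_k\rho_k^4\le C,\qquad M\ge cI,\qquad \sum_{|t_k|>N^{2/3}}\frac{K(t_k)\rho_k}N\le \frac C{N^2}.\tag{A.1}$$
Indeed, the first bound follows from (A3). The three sums satisfy their bounds in conditional mean given the centre, and each term is at most $CN^{-1/3}$ times the bound. Bernstein's inequality and a union bound then apply.

Until Section A.4, and in Appendix B, we condition on such a design. Constants are uniform over these designs and over centres. Local sums run over the $O(N^{5/3})$ indices with $|t_k|\le N^{2/3}$. We have $cI\le H\le CI$ and $|S_{ik}|\le CN^{-1}(1+|t_k|)^{-2}$, so $S$ has bounded absolute row and column sums.

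An event is *negligible* if its probability is $O(n^{-D})$ for all $D$. Everything we integrate is bounded by a power of $n$, so such events are ignored. Write $F\prec a$ if $\|F\|_q\le C_{q,\eta}n^\eta a$ for all $q$ and all $\eta>0$. Then $|F|\le n^\eta a$ off a negligible event, and the relation survives maxima over polynomially many variables.

The operator $E_B$ integrates out the errors indexed by $B$. On a random quantity, a prime means that $\varepsilon_j$ is replaced by an independent copy, and $\Delta_jF=F-F'$.

Suppose that, for each $k$, $F-F_k$ does not involve $\varepsilon_k$. The martingale differences of $F$ are then $E(F_k-E_kF_k\mid\varepsilon_1,\dots,\varepsilon_k)$. Rosenthal's inequality (Hall and Heyde (1980), Theorem 2.12) gives, for $q\ge2$,
$$\|F-EF\|_q\le C_q\Big(\sum_k\big\|E_k|F_k|^2\big\|_{q/2}\Big)^{1/2}+C_q\Big(\sum_k\|F_k\|_q^q\Big)^{1/q}\le 2C_q\Big(\sum_k\|F_k\|_q^2\Big)^{1/2}.\tag{A.2}$$
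For a sum over pairs, $F_k$ is always the part containing $k$.

### A.2. The local fit

Let $\theta$ be the local parameter minus its true value. The local residuals are $e_k(\theta)=\varepsilon_k+b_k-x_k^T\theta$, where by (A2) the Taylor remainder satisfies $|b_k|\le Ch^2t_k^2\le Ch\rho_k$. Define
$$T(\theta)=\sum_{k\le l}w_{kl}x_{kl}\operatorname{sgn}e_{kl}(\theta),\qquad J(\theta)=T(\theta)+H(\theta-L).$$

**Lemma 1.** *We have $|EJ(0)|\le C(h^2+N^{-1})$, $\|J(0)-EJ(0)\|_q\le C_q\kappa N^{-1/2}$ and $\|\Delta_jJ(0)\|_q\le C_q\kappa/N$. For each $\eta>0$, off a negligible event and throughout the unit ball,*
$$|J(\theta_1)-J(\theta_2)|\le n^\eta\{(\kappa+|\theta_1|+|\theta_2|)\omega+N^{-1}\omega^{1/2}\},\qquad\omega=|\theta_1-\theta_2|+N^{-2},\tag{A.3}$$
$$|\Delta_jJ(\theta)-\Delta_jJ(0)|\le C|\theta|/N+n^\eta N^{-2}.\tag{A.4}$$

**Proof.** The first bound follows from $|E\operatorname{sgn}(\varepsilon_{12}+b)|\le C|b|$. By (2.1), the part of $J(0)$ containing $k$ is
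$$\sum_{l\ne k}w_{kl}x_{kl}\{\operatorname{sgn}(\varepsilon_{kl}+b_{kl})-2\delta z_{kl}\}+O(w_k^2\rho_k).$$
Given $\varepsilon_k$, the expressions in braces are independent and bounded, with means $O(h\rho_{kl})$. This part therefore has $L^q$ norm at most $C_q\kappa w_k\rho_k^2$. That gives the third bound and, by (A.2), the second.

For $0\le\omega\le3$ put
$$Z_k(\theta,\omega)=\sum_lw_{kl}\rho_k\rho_l\,1\{|e_{kl}(\theta)|\le2\rho_k\rho_l\omega\}.$$
Then $E_kZ_k\le Cw_k\rho_k^2\omega$. For a fixed value of $\varepsilon_k$, the terms are independent and $O(N^{-2})$, with total mean $O(\omega/N+N^{-2})$. By Bernstein's inequality,
$$Z_k\le C\omega/N+n^\eta N^{-2}.\tag{A.5}$$
This holds simultaneously for all $\theta$, $\omega$ and all values of $\varepsilon_k$. To see this, use grids of mesh $1/N$ and enlarge $\omega$ by $C/N$. Only values of $\varepsilon_k$ within $n^2$ of some $-\varepsilon_l$ matter, and we may condition on that $\varepsilon_l$.

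The part of $T(\theta_1)-T(\theta_2)$ containing $k$ is at most $4Z_k(\theta_1,|\theta_1-\theta_2|)$. So (A.5) gives (A.4).

If $|F_k|\le CZ_k(\theta,\omega)$ for all $k$, with $\omega\ge N^{-2}$, then (A.2) and (A.5) give
$$F-EF\prec N^{-1/2}\omega+N^{-1}\omega^{1/2}.\tag{A.6}$$
Apply this to $F=T(\theta_1)-T(\theta_2)$. Since $g_2$ is Lipschitz, $\nabla ET(\theta)=-H+O(|\theta|+h+N^{-1})$. This proves (A.3) on a grid of mesh $N^{-2}$. Applying (A.6) on the same grid to $F=\sum_kZ_k$ gives
$$\sup_\theta\sum_kZ_k(\theta,\omega)\le C\omega+n^\eta N^{-2}.\tag{A.7}$$
With $\omega=CN^{-2}$ this bounds the oscillation of $T$ on each grid cell, and (A.3) follows. □

Let $\tilde\theta$ correspond to $\tilde\vartheta$. Let $\hat\theta$ be the least-norm minimizer of $\sum_{k\le l}w_{kl}|e_{kl}(\theta)|$ over the unit ball. Put $R=\hat\theta-E\hat\theta-L$ and $\mathcal B=\{|\theta|\le N^{-1/4}\}$.

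**Lemma 2.** *Off a negligible event:*

*(i) $|\theta_1-\theta_2|\le C|T(\theta_1)-T(\theta_2)|+n^\eta N^{-2}$ on $\mathcal B$;*

*(ii) $\hat\theta,\tilde\theta\in\mathcal B$ and $|T(\hat\theta)|+|T(\tilde\theta)|\le CN^{-2}$;*

*(iii) as any five errors range over $\mathbb R^5$, $\hat\theta$ stays in $\mathcal B$ and moves by at most $C/N$.*

*Moreover, $\|\hat\theta\|_q\le C_qN^{-1/2}$, $|E\hat\theta|\le Ch^2+n^\eta\kappa N^{-1/2}$, and*
$$R\prec\kappa N^{-1/2},\qquad \Delta_jR\prec\kappa/N.\tag{A.8}$$

**Proof.** Part (i) follows from (A.3) and $H\ge cI$. Lemma 1 also gives $\|T(0)\|_q\le C_qN^{-1/2}$, and hence $\theta^TT(\theta)\le-cN^{-1/2}$ on the boundary of $\mathcal B$.

For Lebesgue-almost every error vector, only boundedly many $e_{kl}(\theta)$ vanish at any one $\theta$. Indeed, the corresponding linear forms $\varepsilon_{kl}$ have rank at most $2p+2$, since otherwise their values would lie in a fixed proper affine subspace. So they involve at most $4p+4$ indices.

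By this and the last bound in (A.1), every subgradient of the truncated objective, and of the untruncated one divided by $N^2$, lies within $CN^{-2}$ of $-T(\theta)$. After five errors are altered, the distance is at most $C/N$. By convexity all these objectives have their minimizers in $\mathcal B$, where $0$ is a subgradient. This gives (ii) and, with (i), part (iii).

Taking $\theta_2=0$ in (i) bounds $\|\hat\theta\|_q$. The remaining claims follow from Lemma 1, part (iii), and the relations
$$H(\hat\theta-L)=J(\hat\theta)+O(N^{-2}),\qquad H\Delta_jR=J(\hat\theta)-J(\hat\theta')+(\Delta_jJ)(\hat\theta')+O(N^{-2}).\tag{A.9}$$
□

For a sufficiently large constant $C_0$, define
$$\Gamma=\sup_{\theta\in\mathcal B}\{|\theta-\hat\theta|-C_0|T(\theta)|\}_+.$$
By Lemma 2, $\Gamma\prec N^{-2}$ and $|\tilde\theta-\hat\theta|\le CN^{-2}+\Gamma$.

### A.3. Proof of Proposition 1

At the centre $U_i$ put $d_i=x_i^T\hat\theta$, $\beta_i=Ed_i$ and $r_i=x_i^TR$. Then $d=\ell+r$ with $\ell=\beta+Sz$. Write
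$$|e|-|e-y|=y\operatorname{sgn}e-\delta y^2+\chi(e,y),\qquad \chi(e,y)=\int_0^y\dot\chi(e,u)\,du,$$
where $\dot\chi(e,u)=\operatorname{sgn}(e-u)-\operatorname{sgn}e+2\delta u$. Since $\varphi^{1/2}=\delta\tau$ and $\hat\varepsilon_i=\varepsilon_i-x_i^T\tilde\theta$,
$$\tau^2\lambda_{na}=\frac1{\delta(n+1)}\sum_{i<j}\big(\ell_{ij}\operatorname{sgn}\varepsilon_{ij}-\delta\ell_{ij}^2+\xi_{ij}\big)+O_p\Big(1+\frac n{N^2}+n\max_iE\Gamma\Big),\tag{A.10}$$
with the single remainder
$$\xi_P=\chi(\varepsilon_P,d_P)+r_P(\operatorname{sgn}\varepsilon_P-2\delta\ell_P-\delta r_P).$$

Call $i$ and $j$ *distant* if $|U_i-U_j|>2hN^{2/3}$. Their fits then use disjoint sets of errors. At most a fraction $\pi=\min(1,ChN^{2/3})$ of the indices are not distant from a given one.

*Step 1: the remainder concentrates.* Let $a=n^\eta N^{-1/2}$, so that $|d_P|\le a$. On $[-a,a]$, the function $\chi(\varepsilon_P,\cdot)$ has Lipschitz constant $\mathcal E_P=C\{a+1(|\varepsilon_P|\le a)\}$, and $E\mathcal E_P\le Ca$. Also
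$$\bar\chi(y):=E\chi(\varepsilon_{12},y)=-g_2'(0)y^3/3+O(y^4).$$
Replace $d_P$ and $r_P$ by their $E_P$-means, using Lemma 2(iii) and (A.8), and recall that $E\operatorname{sgn}\varepsilon_P=0$. This gives the first of the bounds
$$E_P\xi_P\prec\kappa/N,\qquad |\xi_P-E_B\xi_P|\le n^\eta(\mathcal E_P+\kappa)/N,\qquad E\xi_P^2\prec\kappa/N,\tag{A.11}$$
where $B$ is any pair disjoint from $P$. The other two follow directly from the Lipschitz bound and Lemma 2.

Put $\xi_P^\circ=\xi_P-E_P\xi_P$. Since $E_P\xi^\circ_P=E_B\xi^\circ_B=0$,
$$E\xi_P^\circ\xi_B^\circ=E\{(\xi_P^\circ-E_B\xi_P^\circ)(\xi_B^\circ-E_P\xi_B^\circ)\}.\tag{A.12}$$
For disjoint pairs this is $\prec\kappa^2/N^2$, because $\mathcal E_P$ and $\mathcal E_B$ are independent. The covariances of the variables $E_P\xi_P$ obey the same bound. Both kinds of covariance vanish for all but $O(\pi n^4)$ choices of $(P,B)$, and only $O(n^3)$ choices overlap. Hence
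$$\operatorname{var}\Big(n^{-1}\sum_P\xi_P\Big)\prec\frac{\pi\kappa^2}{h^2}+\frac\kappa h\le C(1+h^{-1}N^{-1/3}),$$
so the variance is $o(h^{-1})$. The pairs that are not distant contribute $\prec\pi\kappa/h\le(\pi\kappa^2/h^2)^{1/2}$ to the mean, which is $o(h^{-1/2})$.

*Step 2: three expectations.* We claim that
$$n\max_iE\Gamma+|\beta|^2+n\max_{i,j\text{ distant}}|E\xi_{ij}|=o(h^{-1/2}).\tag{A.13}$$
By Lemma 2 and (A.11), the left side is at most $Cnh^4+n^\eta\kappa/h$. If $h>n^{-5/11}$, that is, $h>N^{-5/6}$, then $\kappa\le2h^{3/5}$ and (A.13) follows. Appendix B proves it for the other bandwidths. Thus the $\xi_{ij}$ and the error term in (A.10) can be dropped.

*Step 3: the explicit part.* Define $v_i$ by $2\delta(z_i+v_i)=(n+1)^{-1}\sum_{j\ne i}\operatorname{sgn}\varepsilon_{ij}$. Then $\|v_i\|_q\le C_qn^{-1/2}$, and $|\Delta_jv_i|\le C/n$ for $j\ne i$. What remains of (A.10) is
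$$2\ell^T(z+v)-\frac{n-2}{n+1}|\ell|^2-\frac{(\sum_i\ell_i)^2}{n+1}=z^TQz+2z^TS^Tv+O_p(1+|\beta|^2).$$
The coordinates of $y=S^Tv$ satisfy $y_k\prec n^{-1/2}$ and $\Delta_jy_k\prec\gamma:=n^{-1}+N^{-1}n^{-1/2}$. Replacing each $y_k$ by $E_ky_k$ changes $z^Ty$ by $\prec n\gamma$. By (A.12) for single indices, $E(\sum_kz_kE_ky_k)^2\prec1+n^2\gamma^2$. Since $n\gamma=1+(Nh)^{-1/2}$, we get $z^Ty=o_p(h^{-1/2})$. □

### A.4. Proof of Proposition 2

We use the following case of de Jong (1987, Theorem 5.2). Let the $z_k$ be i.i.d., bounded and centred, with variance $\tau^2$. If $Q_0$ is symmetric with zero diagonal and $\|Q_0\|_{\rm op}/\|Q_0\|_F\to0$, then $z^TQ_0z/(\sqrt2\tau^2\|Q_0\|_F)\xrightarrow{d}N(0,1)$.

Here $\|Q\|_{\rm op}\le C$ and $\sum_iQ_{ii}^2=O(n/N^2)=o(h^{-1})$. Applying this result given the design, we need only show
$$\operatorname{tr}Q=2\mu_{na}+o_p(h^{-1/2}),\qquad \|Q\|_F^2=2\sigma_{na}^2\{1+o_p(1)\}.$$
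Expectations now refer to the design. Write $V=f\Sigma$ and $t_{ik}=(U_k-U_i)/h$.

*The trace.* With $\Lambda_i=N\sum_kw_k^2x_kx_k^T$ at the centre $U_i$,
$$\operatorname{tr}Q=N^{-1}\sum_ix_i^T\{2K(0)M_i^{-1}-M_i^{-1}\Lambda_iM_i^{-1}\}x_i.$$
Expand about the means $(\bar M_i,\bar\Lambda_i)$ of $(M_i,\Lambda_i)$ given $(U_i,X_i)$. The deviations have second moments $O(1/N)$, so the quadratic remainder is $O_p(n/N^2)$.

The linear term has the form $N^{-2}\sum_{i\ne k}\phi_{ik}$, where $\phi_{ik}$ is centred given $(U_i,X_i)$ and $|\phi_{ik}|\le C\{K(t_{ik})(1+t_{ik}^2)+h\}$. Two terms are uncorrelated unless they share the second index or are transposes. So its variance is $O\{N^{-4}(n^3h^2+n^2h)\}=O(n/N^2)$. The zeroth-order term is an i.i.d. sum, and its variance is also $O(n/N^2)$.

It remains to find the mean of that term. Up to an error of order $h+N^{-1}+\{1+\operatorname{dist}(U_i,\partial\Omega)/h\}^{-2}$, whose mean is $O(h+N^{-1})$,
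$$\bar M_i=\operatorname{diag}\Big(1,\int t^2K\Big)\otimes V(U_i),\qquad \bar\Lambda_i=\operatorname{diag}\Big(\int K^2,\int t^2K^2\Big)\otimes V(U_i).$$
Since $E\{W^TV(U)^{-1}W\}=(p+1)|\Omega|$, the mean is $2\mu_{na}+O(1+n/N^2)$.

*The norm.* Let $B_\phi$ have entries $N^{-1}\phi(t_{ik})W_i^TV(U_i)^{-1}W_k$. Write $\simeq$ for equality up to $o_p(h^{-1/2})$ in Frobenius norm. The approximation of $M_i$ gives $S\simeq B_K$, and the Lipschitz property of $V^{-1}$ gives $B_K^T\simeq B_K$. Both $S$ and $B_K$ have bounded operator norm, so $S^TS\simeq B_K^TB_K$.

Given the covariates of $i\ne k$, the $(i,k)$ entry of $B_K^TB_K$ is a sum of independent terms, with variance $O\{N^{-3}K*K(t_{ik})\}$. Its mean differs from the entry of $B_{K*K}$ by $O[N^{-1}(K*K+K)(t_{ik})]$, and by $o(1/N)$ for each interior value of $U_i$. Dominated convergence gives $B_K^TB_K\simeq B_{K*K}$. Thus $Q\simeq B_\phi$ with $\phi=2K-K*K$.

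Finally, $h\|B_\phi\|_F^2$ has variance $O(1/n)$. Its mean tends to $(p+1)|\Omega|\int\phi^2=2h\sigma_{na}^2$. □

## Appendix B: Proof of (A.13) for small bandwidths

Assume $h\le N^{-5/6}$. Then $\kappa\le2N^{-1/2}$, $h^2\le1/N$ and $|b_k|\le C\rho_k/N$. It suffices to show that $E\Gamma$, $\beta_i^2$ and, for distant $i,j$, $E\xi_{ij}$ are all $O(N^{-2})$. Write $\hat e_P=e_P(\hat\theta)$.

**Lemma 3.** *$\|\hat\theta-L\|_2\le C/N$. In particular, $|E\hat\theta|+\|R\|_2\le C/N$.*

**Proof.** For $\omega\ge1/N$, Rosenthal's inequality given $\varepsilon_k$ shows that $\|Z_k\|_q\le C_qw_k\rho_k^2\omega$. Let $N^{-1/2}\le a\le2N^{-1/4}$. By (A.2), an increment of $J$ over a distance $\omega$ in the ball of radius $a$ has $L^q$ norm at most $C_qa\omega$. Chain through grids of mesh $2^{-m}a\ge1/N$, and use (A.3) for the last link. For $q>2p+2$,
$$\Big\|\sup_{|\theta|\le a}|J(\theta)-J(0)|\Big\|_q\le C_q\sum_m2^{m(2p+2)/q}2^{-m}a^2+n^\eta a/N\le C_qa^2.$$
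Sum over the shells $|\hat\theta|\asymp2^mN^{-1/2}$, using the Cauchy–Schwarz inequality and $\|\hat\theta\|_q\le C_qN^{-1/2}$. This gives $\|J(\hat\theta)-J(0)\|_2\le C/N$. Now apply Lemma 1 and (A.9). □

**Lemma 4.** *If $C_0$ is large enough, then $E\Gamma\le CN^{-2}$.*

**Proof.** For a unit vector $u$, $\sum_kw_k(x_k^Tu)^2\ge c$. Discard first the indices with large $\rho_k$, and then those with small $Nw_k$ or small $|x_k^Tu|$. By (A.1) and the interval count, we lose at most half of this lower bound. So there is a set $\mathcal K$ of order $N$ indices on which $\rho_k\le C$, $w_k\ge c/N$, and $x_k^Tu$ has one sign and modulus at least $c$. By compactness, boundedly many such sets serve all $u$. We treat the positive sign; the negative sign is symmetric.

Let $\nu(\omega)$ count the pairs $k<l$ in $\mathcal K$ with $0<\hat e_{kl}<\omega$. Every term of $T$ is monotone along lines, so
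$$u^T\{T(\hat\theta)-T(\hat\theta+\omega u)\}\ge cN^{-2}\nu(c\omega).\tag{B.1}$$
With $\omega_0=N^{-11/6}$, we show that
$$\Pr\{\nu(\omega)\le cN^2\omega\}\le Ce^{-cN^2\omega}+O(n^{-D}),\qquad N^{-2}\le\omega\le\omega_0/2.\tag{B.2}$$
This suffices. Let $\omega^*$ be the largest $\omega=2^mN^{-2}$ at which one of these events occurs, or $N^{-2}$ if none does. Then $E\omega^*\le CN^{-2}$. Using (B.1) for $C\omega^*\le|\theta-\hat\theta|\le\omega_0$, and Lemma 2(i) beyond $\omega_0$, gives $\Gamma\le C\omega^*$.

Since $\delta>0$, there is a compact interval $I\not\ni0$ with $g\ge c$ near $I\cup(-I)$. Call a pair $k<l$ in $\mathcal K$ *movable* if
$$\varepsilon_k\in I,\qquad \omega_0/2<\hat e_{kl}<\omega_0,\qquad |\hat e_{km}|>2\omega_0\ \text{ for all }m\ne l.$$

*There are at least $cN^2\omega_0$ movable pairs.* Fix $\theta\in\mathcal B$. The number of pairs with $\varepsilon_k\in I$ and $0.6\omega_0<e_{kl}(\theta)<0.9\omega_0$ has mean at least $cN^2\omega_0=cN^{1/6}$. By (A.6), its fluctuation is $\prec N^{1/12}$.

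Next count the triples of distinct indices $k,l,m$, with $k,l\in\mathcal K$, for which $|e_{kl}(\theta)|,|e_{km}(\theta)|\le3\omega_0$. This count has bounded moments of every order. Indeed, expand a power and expose the triples in turn. A triple of new indices contributes a factor $CN^2N^{5/3}\omega_0^2=C$. In any other triple, each new index attaches to an exposed one and contributes at most $CN^{5/3}\omega_0\le C$. So only $\prec1$ pairs are spoiled. The case $m=k$ is harmless since $0\notin I$. A union bound over a grid of mesh $n^{-3}$ transfers the count to $\hat\theta$, off a negligible event.

*Switching.* If $(k,l)$ is movable, let $\varepsilon_k$ range over the interval $\varepsilon_k-\hat e_{kl}+(0,\omega_0)$. No $e_{km}(\hat\theta)$ changes sign or vanishes, so near $\hat\theta$ the objective changes only by a constant. A least-norm minimizer of a convex function is determined locally, so $\hat\theta$ does not change. In particular, with the other errors fixed, two such intervals are equal or disjoint.

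On the first $\omega$ of the interval, $\nu=\nu(\omega)$ is larger by exactly one. As $c\le g\le C$ on the interval,
$$\Pr\{\nu=m,\ (k,l)\text{ movable}\}\le C(\omega_0/\omega)\Pr(\nu=m+1,\ 0<\hat e_{kl}<\omega).$$
Summing over pairs gives
$$\Pr(\nu=m)\le\frac{C(m+1)}{N^2\omega}\Pr(\nu=m+1)+O(n^{-D}).$$
Iterating while the factor is at most $1/2$ proves (B.2). □

**Lemma 5.** *Let $s$ be a function of $(\varepsilon_j,\varepsilon_j')$ with $|s|\le C/N$, and let $E^*$ denote expectation given these two variables. Then $F=J(\hat\theta+s)-J(\hat\theta)$ satisfies $E|E^*F|\le CN^{-2}$ and $E|F|^2\le CN^{-3}$.*

**Proof.** We have
$$F=Hs-2\sum_Pw_Px_PI_P,\qquad I_P=1(\hat e_P\le x_P^Ts)-1(\hat e_P\le0).$$
Replacing $\hat\theta$ by $E_l\hat\theta$ and integrating over $\varepsilon_l$ shows, by Lemma 2(iii), that
$$\Pr(|\hat e_{kl}|\le C\rho_{kl}/N)\le C'\rho_{kl}/N.\tag{B.3}$$
The diagonal pairs and those containing $j$ therefore contribute $O(N^{-2})$ in $L^1$. Their contribution is always $O(1/N)$, so its second moment is $O(N^{-3})$. We drop these pairs, which changes $H=2\delta\sum_Pw_Px_Px_P^T+O(1/N)$ only within its error term.

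Take $m\in\{1,2\}$ disjoint pairs $P=(k,l)$ from the rest. Until (B.4), products and sums over $P$ refer to these. Put $a_P=C_1\rho_P/N$ with $C_1$ large. We claim
$$E\Big|E^*\prod I_P-\prod\delta x_P^Ts\Big|\le C\Big(\prod a_P\Big)\sum\frac{\rho_P^2}N+CN\,E\Big\{\Gamma\prod1(|\hat e_P|\le2a_P)\Big\}.\tag{B.4}$$

Let $\theta^0$ be the mean of $\hat\theta$ over $\varepsilon_j$ and the errors of these pairs. Put $c_P=x_P^T\theta^0-b_P$ and $y_P=\varepsilon_P-c_P$, and fix $\varepsilon_j'$ and all errors outside the pairs. By Lemma 2(iii), $\prod I_P$ vanishes outside the box $\{|y_P|\le a_P\}$, and $|\hat e_P|\le2a_P$ inside it.

The density of $(y_P,\varepsilon_l)$ is $g(y_P+c_P-\varepsilon_l)g(\varepsilon_l)$. On the box, replace it by its value at $y_P=0$. Since $g'\in L^1$, this costs $C\prod a_P\sum a_P$ in total variation. The box now has mass $\prod2a_Pg_2(c_P)$, and $y$ is uniform on it given the $\varepsilon_l$.

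If $\hat\theta$ were constant in $y$, the average of $\prod I_P$ over the box would be exactly $\prod x_P^Ts/(2a_P)$. In general the error is at most $C\min(1,N\,\mathrm{osc})$, where $\mathrm{osc}$ is the essential oscillation of $\hat\theta$ on the box.

Within distance $C/N$ of $\theta^0$, moving $y$ in the box changes $T$ by at most $C(\Upsilon+N^{-2})$, where
$$\Upsilon=\sum_Pw_k\rho_k\sum_{o}w_o\rho_o\,1\{|e_o(\theta^0)-e_l(\theta^0)|\le C(\rho_P+\rho_o)/N\}$$
and $o$ runs over the indices outside the pairs. The bound $|T(\hat\theta)|\le CN^{-2}$ holds for almost every $y$. So the definition of $\Gamma$ gives $\mathrm{osc}\le C\{\Upsilon+N^{-2}+\Gamma(y)\}$ for almost every $y$ in the box.

Integration over the $\varepsilon_l$ bounds the mean of $\Upsilon$ by $C\sum\rho_PN^{-2}$. For the term $\min(1,N\Gamma)$ we return to the true density, at the same cost as before.

The main term is $\prod x_P^Ts\,g_2(c_P)$. The $c_P$ are independent of $(\varepsilon_j,\varepsilon_j')$, with $Ec_P^2\le C\rho_P^2/N$ and, by Lemma 3, $|Ec_P|\le C\rho_P/N$. Taylor's formula gives $E\prod g_2(c_P)=\delta^m+O(\sum\rho_P^2/N)$. This proves (B.4).

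Now sum (B.4) with weights $\prod w_P\rho_P$. By (A.1), Lemma 4, and (A.7) with $\omega=C/N$, the total is $O(N^{-m-1})$. The case $m=1$ gives the first assertion.

For the second, equal or overlapping pairs contribute $O(N^{-3})$. This follows from (B.3) and the corresponding product bound, obtained by integrating over the two unshared errors. The case $m=2$ thus gives $E|Hs-F|^2=E|Hs|^2+O(N^{-3})$. The cross term $E\{(Hs)^TF\}$ is $O(N^{-3})$ by the first assertion. □

**Lemma 6.** *$\|\Delta_jR\|_2\le CN^{-3/2}$ and $|E(z_jR)|\le CN^{-2}$.*

**Proof.** Put $s=\Delta_jL$, so that $\hat\theta=\hat\theta'+s+\Delta_jR$. Lemma 5 bounds $J(\hat\theta)-J(\hat\theta-s)$ by $CN^{-3/2}$ in $L^2$. By (A.3) and (A.8), $J(\hat\theta-s)-J(\hat\theta')\prec N^{-7/4}$. By Lemma 1, $\|(\Delta_jJ)(\hat\theta')\|_2\le CN^{-3/2}$. Now (A.9) gives the first bound.

Let $\bar J(\theta)=\int J(\theta+u/N)\phi(u)\,du$, where $\phi$ is a smooth density on the unit ball. Within distance $C/N$ of $\hat\theta$,
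$$|\nabla\bar J|\le CN\int_{|u|\le C'}|J(\hat\theta+u/N)-J(\hat\theta)|\,du.$$
By Lemma 5, the right side has $L^2$ norm $O(N^{-1/2})$. With $\approx$ denoting equality up to $O(N^{-2})$,
$$HE(z_jR)\approx Ez_jJ(\hat\theta)\approx Ez_j\bar J(\hat\theta)\approx Ez_j\bar J(\hat\theta'+s)\approx Ez_jJ(\hat\theta').$$
The first step is (A.9), and the second is Lemma 5. The third multiplies the bounds on $\nabla\bar J$ and $\Delta_jR$. The fourth is Lemma 5 for the primed sample, together with (B.3) for the pairs containing $j$.

As $\hat\theta'$ is independent of $\varepsilon_j$, (2.1) gives
$$Ez_jJ(\hat\theta')\approx\sum_{l\ne j}w_{jl}x_{jl}\big[E\{z_j\operatorname{sgn}e_{jl}(\hat\theta')\}-\psi(0)\big].$$
Replacing $\hat\theta'$ by $E_l\hat\theta'$ changes the bracket by $O(\rho_{jl}/N)$. It then equals $E\psi(x_{jl}^TE_l\hat\theta'-b_{jl})-\psi(0)$, which is $O(\rho_{jl}^2/N)$ by Taylor's formula and Lemma 3. By (A.1), the sum is $O(N^{-2})$. □

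**Proof of (A.13).** Lemmas 3 and 4 handle $\beta$ and $\Gamma$. Let $i,j$ be distant, so that $(\varepsilon_i,d_i,r_i)$ and $(\varepsilon_j,d_j,r_j)$ are independent. By Lemmas 3 and 6, each of
$$E(r_{ij}\operatorname{sgn}\varepsilon_{ij})=2\delta E(z_ir_i+z_jr_j),\qquad E(r_{ij}\ell_{ij})=\sum_k(S_{ik}+S_{jk})E(z_kr_{ij}),\qquad Er_{ij}^2$$
is $O(N^{-2})$.

It remains to bound $E\chi(\varepsilon_{ij},d_{ij})$. Put $y=E_{\{i,j\}}d_{ij}$. Then
$$d_{ij}-y=S_{ii}z_i+S_{jj}z_j+(r_i-E_ir_i)+(r_j-E_jr_j)=O(1/N).$$
Between $y$ and $d_{ij}$, the function $\dot\chi(\varepsilon_{ij},\cdot)$ varies by $O(1/N)$, except on an event of probability $O(1/N)$. Hence
$$E\chi(\varepsilon_{ij},d_{ij})=E\bar\chi(y)+E\{(d_{ij}-y)\dot\chi(\varepsilon_{ij},y)\}+O(N^{-2}).$$

The terms in $z_i$ and $z_j$ give $(S_{ii}+S_{jj})\{E\psi(y)-\psi(0)\}=O(N^{-2})$, since $|Ey|+Ey^2\le C/N$. Integrating first over $\varepsilon_j$, the term in $r_i$ is at most $C\|r_i-E_ir_i\|_2\|y\|_2=O(N^{-2})$ by Lemma 6. The term in $r_j$ is symmetric.

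Finally, $\|y\|_4\le CN^{-1/2}$, and $y$ is within $C/N$ in $L^2$ of $(Sz)_i+(Sz)_j$. This centred sum of independent variables has third and fourth moments $O(N^{-2})$. So $|Ey^3|+Ey^4\le CN^{-2}$, and $E\bar\chi(y)=O(N^{-2})$. □

## References

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261-277.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586-596.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14**, 1837-1926.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29**, 153-193.

Feng, L., Wang, Z., Zhang, C. and Zou, C. (2016). Nonparametric testing in regression models with Wilcoxon-type generalized likelihood ratio. *Statist. Sinica* **26**, 137-155.

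Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Jurečková, J. (1971). Nonparametric estimate of regression coefficients. *Ann. Math. Statist.* **42**, 1328-1338.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26**, 755-770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33-50.

McKay, B. D. and Wormald, N. C. (1990). Uniform generation of random regular graphs of moderate degree. *J. Algorithms* **11**, 52-67.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* **40**, 1714-1736.

Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* **6**, 506-514.

Shang, S., Zou, C. and Wang, Z. (2012). Local Walsh-average regression for semiparametric varying-coefficient models. *Statist. Probab. Lett.* **82**, 1815-1822.

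Wendler, M. (2011). Bahadur representation for $U$-quantiles of dependent data. *J. Multivariate Anal.* **102**, 1064-1079.
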